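# Limits of Equational Interpolants for Weighted Coalgebras

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonsangue, Caltais, Goriac, Lucanu, Rutten and Silva check bisimilarity of non-deterministic coalgebras in the prover CIRC by means of equational interpolants. These are negation-free rules that reduce an equation between one-step behaviours to equations between successor states. The authors name weighted systems and Markov chains as the next targets. We determine how far the method extends. Our model allows arbitrary auxiliary goals and any search order, provided that successors are treated as variables and results for auxiliary goals are not reused. For weights in finitely generated commutative monoids, one comparison of size $n$ takes polynomially many steps if the monoids weighting successors are aperiodic, and $2^{\Theta(n)}$ steps in the worst case otherwise. The exponential bound also holds for uniform distributions. A bound of $2^{\Omega(\sqrt n)}$ remains when auxiliary goals may serve as coinductive hypotheses. Finally, consider translations of Markov chains into labelled transition systems by gadgets that depend only on the outgoing probabilities. For odd $n$, they need $\Omega(2^n/\sqrt n)$ transitions for a uniform choice among $n$ successors, which matches a known translation up to a polynomial factor.

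## 1. Introduction

Coalgebras describe many kinds of state-based systems in a uniform way. A functor fixes the shape of a transition, and the notion of bisimulation is derived from it [18]. For the non-deterministic functors, Silva, Bonsangue and Rutten [19] also derived a language of expressions and a Kleene theorem. Bonsangue et al. [6] then obtained an equivalence checker for these expressions, built on the coinductive prover CIRC.

That checker alternates two moves. It replaces an equation between states by an equation between their one-step behaviours. It then decomposes the latter using *equational interpolants*, one for each functor constructor. The interpolant for finite sets is

$$\{x_1,\dots,x_n\}=\{y_1,\dots,y_{n'}\}\ \Rightarrow\ \bigwedge_i\bigvee_j x_i=y_j\ \wedge\ \bigwedge_j\bigvee_i x_i=y_j. \tag{1}$$

Its right-hand side is positive, as befits a prover that assumes equations and never assumes disequations.

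The first direction for future work in [6] is an extension to weighted automata and Markov chains. To carry it out by the same method, one needs a counterpart of (1) for weighted sums. For sums with equal weights there is an obvious recursive candidate:

$$x_1+\sigma=y_1+\dots+y_n\ \Rightarrow\ \bigvee_j\Big(x_1=y_j\ \wedge\ \sigma=\sum_{i\ne j}y_i\Big).$$

If all the states except $y_n$ are equivalent, this rule tries $(n-1)!$ partial matchings before failing. Probabilistic bisimilarity is decidable in polynomial time [3], so one may hope that better rules avoid the explosion.

We show that an exponential cost is unavoidable, and we identify the weights that cause it. Our results concern positive rules that treat successor states as variables.

- If results for auxiliary goals are not reused, comparing two uniform distributions on $n$ points takes $2^{\Omega(n)}$ steps in the worst case, for any rules and any search order (Theorem 2 and Corollary 1).
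- In the same model, extend the functors of [6] with weights in finitely generated commutative monoids. The optimal cost is polynomial if the monoids weighting successors are aperiodic, and $2^{\Theta(n)}$ otherwise (Theorem 3).
- If auxiliary goals may be used as coinductive hypotheses, uniform distributions still need $2^{\Omega(\sqrt n)}$ steps (Theorem 4).

One could instead translate Markov chains into labelled transition systems (LTS's) and use the existing tool. Forejt, Jančar, Kiefer and Worrell [11] give such a translation, with an exponential increase in size. For uniform choices among an odd number of successors, we prove it optimal up to a polynomial factor among translations by gadgets that depend only on the outgoing probabilities (Theorem 5).

The closest earlier result is the lower bound of Raz and Wigderson [16] on the size of monotone formulas for matching. A size bound does not answer our question, because a prover expands recursive rules on demand and may visit only a tiny part of a huge formula (Example 1). We bound the part that must be visited.

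*Organization of the paper.* Section 2 defines weighted functors and the cost of interpolants. Section 3 gives the upper bounds. Section 4 proves the lower bound and the dichotomy. Section 5 treats auxiliary hypotheses and translations. Section 6 discusses related work and open questions.

## 2. Interpolants for Weighted Coalgebras

We write $[n]=\{1,\dots,n\}$ and take logarithms to base 2. All monoids are commutative, are written additively, and have at least two elements.

**Weighted functors.** For a monoid $M$ and a set $V$, let $M[V]$ be the set of finitely supported maps $V\to M$, written as formal sums [13]. A function on $V$ acts on a sum by renaming variables and collecting terms.

The monoid $M$ is *aperiodic* if every $m\in M$ satisfies $km=(k+1)m$ for some $k$. A finitely generated aperiodic monoid is finite, since each generator has finitely many multiples. For instance, $\mathbb N_K=\{0,\dots,K\}$ with addition truncated at $K$ is aperiodic, and $\mathbb N_1[-]$ is the finite powerset functor. The monoids $\mathbb N$ and $\mathbb Q_{\ge0}$ and the non-trivial groups are not aperiodic.

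The *weighted functors* are given by

$$\mathcal G::=\mathsf{Id}\mid \mathsf B\mid \mathcal G\boxplus\mathcal G\mid\mathcal G\times\mathcal G\mid\mathcal G^A\mid M[\mathcal G].$$

Here $\mathsf B$ is a finite join-semilattice, $A$ is a finite non-empty alphabet, and $\boxplus$ is disjoint union with two extra elements $\bot,\top$. Taking $M=\mathbb N_1$ throughout gives the non-deterministic functors. The *ingredients* of $\mathcal G$ are its subexpressions. We call $M$ *active* in $\mathcal G$ if $\mathcal G$ has an ingredient $M[\mathcal F]$ such that $\mathsf{Id}$ is an ingredient of $\mathcal F$.

Elements of $\mathcal G(V)$ are written as structured expressions built from variables, constants, injections, tuples and formal sums. Their *size* is the number of symbols, with each weight counting as one.

**Lifting.** Let $\theta$ be an equivalence on $V$ with quotient map $q$. For $\sigma,\tau\in\mathcal G(V)$, put

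$$\sigma\equiv_\theta\tau\iff\mathcal G(q)(\sigma)=\mathcal G(q)(\tau).$$

An equivalence $\theta$ on a coalgebra is a bisimulation if related states have $\equiv_\theta$-related one-step behaviours. For non-deterministic functors, $\equiv_\theta$ is the relation lifting that [6] applies to the equivalence generated by the hypotheses. For formal sums, $\sigma\equiv_\theta\tau$ says that each class of $\theta$ has the same total weight in $\sigma$ and in $\tau$.

**Definition 1 (Interpolant system).** An *interpolant system* over a finite set $V$ is a possibly infinite set of *goals*, one of which is the *root*. A goal is either an *atom* $u=v$ with $u,v\in V$, or an *auxiliary goal* $g$ with exactly one rule,

$$g\Rightarrow g_1\wedge\dots\wedge g_j\qquad\text{or}\qquad g\Rightarrow g_1\vee\dots\vee g_j\qquad(j\ge0).$$

Applying the rules repeatedly from the root gives a possibly infinite tree, the *unfolding*.

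**Definition 2 (Cost).** Let $\theta$ be an equivalence on $V$. Consider finite subtrees of the unfolding that contain the root.

- A *proof* contains all children of each of its conjunctive nodes and exactly one child of each of its disjunctive nodes. All its atoms are true in $\theta$.
- A *refutation* contains exactly one child of each of its conjunctive nodes and all children of each of its disjunctive nodes. All its atoms are false in $\theta$.

The system is *correct* for $\sigma=\tau$ if, for every $\theta$, it has a proof when $\sigma\equiv_\theta\tau$ and a refutation otherwise. Its *cost* is the maximum over $\theta$ of the number of nodes in a smallest such proof or refutation.

Let $c_{\mathcal G}(n)$ be the least number such that every equation between expressions for $\mathcal G$ of size at most $n$ has a correct system of at most that cost.

**Remark 1.** A mixed right-hand side such as (1) is covered by naming its subformulas. Rules tried as alternatives form a disjunction. Goals may carry arbitrary data, such as the tokens used in [6] to iterate over sets. The hypotheses of [6] are frozen equations between states, so they close only atoms, and we let the prover learn the true status of an atom in one step. If the nodes visited force the root to hold, they include a proof. If they force it to fail, they include a refutation. Cost is therefore a lower bound on the number of steps under every search order.

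The model has three restrictions: rules are positive, they do not inspect successor states, and an auxiliary goal is treated afresh at each occurrence. Section 5 relaxes the last one.

Every $\theta$ occurs in a small system. Number its classes, and give each variable in class $i$ a single transition to the $i$th state of a terminating chain. Then $\theta$ is bisimilarity on $V$ in an acyclic system with $O(|V|)$ states.

A positive formula is an interpolant system whose cost is at most its size. Cost can be exponentially smaller than size, even than circuit size.

**Example 1.** Let $e_1,\dots,e_n$ be atoms on disjoint pairs of variables, with $n$ even. Let $\varphi$ be any Boolean function of them that is true when more than $n/2$ hold and false when fewer than $n/2$ hold. By counting, most such functions need circuits of exponential size.

For $w\in\{0,1\}^i$, let $r_w$ be $n/2$ minus the number of ones in $w$. For $i<n$, put

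$$g_w\Rightarrow \mathrm{Th}_{>r_w}\vee\big(\mathrm{Th}_{\ge r_w}\wedge(g_{w0}\vee(e_{i+1}\wedge g_{w1}))\big).$$

The threshold tests count the true atoms among $e_{i+1},\dots,e_n$, and have positive formulas of polynomial size [20]. For $i=n$, let $g_w$ be the constant $\varphi(w)$. Then $g_w$ expresses $\varphi$ with its first $i$ arguments fixed to $w$.

Left-to-right evaluation of $g_w$ reaches the recursive calls only if exactly $r_w$ of the remaining atoms hold. This is the case for at most one of $w0$ and $w1$, so the cost is polynomial. Rosenbloom [17] used the same functions to separate monotone real circuits from Boolean ones.

## 3. Short Interpolants for Aperiodic Weights

Let $\sigma=\sum_{x\in X}a_xx$ and $\tau=\sum_{y\in Y}b_yy$, where $X$ and $Y$ are disjoint sets of at most $n$ variables each. For $C\subseteq X\cup Y$, write $a(C)=\sum_{x\in C\cap X}a_x$ and $b(C)=\sum_{y\in C\cap Y}b_y$.

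**Theorem 1.** *The condition $\sigma\equiv_\theta\tau$ is expressed by a positive formula of size*

*a) $O(n^24^n)$, for every monoid $M$;*

*b) $O(n^{2(|M|-1)})$, for every fixed finite aperiodic monoid $M$.*

*Proof.* For a), take

$$\bigwedge_{C:\ a(C)\ne b(C)}\ \bigvee_{u\in C,\ v\notin C}u=v.$$

The clause for $C$ fails exactly when $C$ is a union of classes. So the formula says that $a$ and $b$ agree on all unions of classes.

For b), let $r=|M|-1$. Every finite family in $M$ has a subfamily with at most $r$ members and the same sum. Indeed, the partial sums of a smallest such subfamily are distinct, since otherwise a segment could be dropped.

Write $m\le m'$ if $m+u=m'$ for some $u$. This preorder is antisymmetric. Suppose $m+u=m'$ and $m'+v=m$, and choose $k$ with $ku=(k+1)u$. Then

$$m=m+ku+kv=m+(k+1)u+kv=m'.$$

Take the conjunction of

$$\bigwedge_{\substack{S\subseteq X\\|S|\le r}}\ \ \bigvee_{\substack{T\subseteq Y,\ |T|\le r\\ a(S)\le b(T)}}\ \ \bigwedge_{y\in T}\ \bigvee_{x\in S}x=y \tag{2}$$

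and the same formula with $\sigma$ and $\tau$ exchanged. It has the stated size.

Suppose $\sigma\equiv_\theta\tau$. Given $S$, let $C$ be the union of the classes meeting $S$. Choose $T\subseteq C\cap Y$ with $|T|\le r$ and $b(T)=b(C)$. Then $a(S)\le a(C)=b(T)$, so (2) holds. The exchanged formula holds by symmetry.

Conversely, suppose both formulas hold, and let $C$ be a class. Choose $S\subseteq C\cap X$ with $|S|\le r$ and $a(S)=a(C)$. The set $T$ supplied by (2) lies in $C$, so $a(C)\le b(T)\le b(C)$. Symmetrically $b(C)\le a(C)$, and hence $a(C)=b(C)$. ∎

For $M=\mathbb N_1$, deleting trivial clauses from this formula gives (1).

## 4. A Lower Bound on the Number of Proving Steps

From now on $X=\{x_1,\dots,x_n\}$ and $Y=\{y_1,\dots,y_n\}$. For $m\in M$, let $E_n(m)$ be the equation

$$mx_1+\dots+mx_n=my_1+\dots+my_n.$$

**Theorem 2.** *There are absolute constants $\delta,\varepsilon>0$ with the following property. Let $M$ be any monoid, and let $m\in M$ and $k\ge1$ satisfy $km\ne(k+1)m$. Then every interpolant system correct for $E_n(m)$ has cost at least $(\delta n/k)^{\varepsilon k}$.*

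We obtain $\delta=2^{-42}$ and $\varepsilon=1/160$, and have not optimized these values.

The proof uses two lemmas on partitions into *rectangles*, that is, product sets. A *$d$-partition* of a finite product $\mathcal U\times\mathcal J$ is a partition into rectangles such that each row $\{U\}\times\mathcal J$ and each column $\mathcal U\times\{J\}$ meets at most $d$ of them. The total number of rectangles is unrestricted.

**An entropy bound.** Let $\mathcal U=(\{0,1\}^\ell)^k$ and $\mathcal J=[\ell]^k$. A *hit* of $(U,J)$ is an index $i\in[k]$ with $U_i(J_i)=1$. The first lemma is a version of the lower bound for lopsided set disjointness [15]. Its proof follows the information-theoretic direct sum method [4, 7, 8], and we include it to obtain the form we need.

**Lemma 1.** *Consider a $d$-partition of $\mathcal U\times\mathcal J$. Suppose that at most $1/8$ of the pairs with exactly one hit share a rectangle with a pair without hits. Then $d\ge(2^{-40}\ell)^{k/32}$.*

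*Proof.* We may assume $\ell\ge2^{40}$. Let $Z$ be the set of pairs without hits, and $Z_i$ the set of pairs whose only hit is $i$. Note that $|Z_i|=|Z|$.

Choose $(U,J)$ uniformly from $Z$, and let $R$ be its rectangle. Then $H(U\mid J)=k(\ell-1)$ and

$$H(J\mid U)=H(U,J)-H(U)\ge k(\log\ell-1).$$

Both $H(R\mid J)$ and $H(R\mid U)$ are at most $\log d$. Put

$$D_i=(U_1,\dots,U_{i-1},J_{i+1},\dots,J_k,R).$$

Conditioning does not increase entropy, so the chain rule gives

$$\begin{aligned}\sum_iH(U_i\mid D_i)&\ge H(U\mid J,R)\ge k(\ell-1)-\log d,\\ \sum_iH(J_i\mid D_i)&\ge H(J\mid U,R)\ge k(\log\ell-1)-\log d.\end{aligned}\tag{3}$$

For each $i$, divide $Z\cup Z_i$ into *cells* according to the value of $D_i$. Each cell is a rectangle. Indeed, once $D_i$ is fixed, absence of hits before $i$ is a condition on $J$ alone, and absence of hits after $i$ is a condition on $U$ alone.

For a cell $E$ meeting $Z$, let $z(E)=|E\cap Z|/|E|$. Let $\alpha$ and $\beta$ be the distributions of $U_i$ and $J_i$ for a uniform element of $E\cap Z$, and put

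$$\eta(E)=(\ell-H(\alpha))+(\log\ell-H(\beta)).$$

Both summands are non-negative. Now choose $i$ uniformly and independently of $(U,J)$, and let $E$ be the cell of $(U,J)$. By (3),

$$\mathbb E\,\eta(E)\le2+\frac{2\log d}{k}. \tag{4}$$

If $z(E)<4/5$, then $|E\cap Z|<4|E\cap Z_i|$. By hypothesis, the sum of $|E\cap Z_i|$ over all $i$ and all cells meeting $Z$ is at most $k|Z|/8$. Hence $z(E)\ge4/5$ with probability at least $1/2$.

Fix a cell with $z=z(E)\ge4/5$. For a uniform element of $E$, the variables $U_i$ and $J_i$ are independent, and a hit has probability $1-z$. The distributions $\alpha$ and $\beta$ are pointwise at most $1/z$ times the corresponding distributions on $E$. Therefore

$$\sum_{j\in[\ell]}\beta(j)\Pr_{u\sim\alpha}[u(j)=1]\le\frac{1-z}{z^2}\le\frac5{16}.$$

Let $L=\{j:\Pr_{u\sim\alpha}[u(j)=1]\le5/12\}$. Markov's inequality gives $\beta(L)\ge1/4$. There are two cases.

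- If $|L|\ge\sqrt\ell$, then $H(\alpha)\le\ell-\sqrt\ell/50$, because each bit indexed by $L$ has entropy below $49/50$.
- If $|L|<\sqrt\ell$, then $H(\beta)\le1+\beta(L)\log|L|+(1-\beta(L))\log\ell\le1+\frac78\log\ell$.

In both cases $\eta(E)\ge\frac18\log\ell-1$. Thus $\mathbb E\,\eta(E)\ge\frac1{16}\log\ell-\frac12$. With (4), this gives $\log d\ge k(\log\ell-40)/32$. ∎

**Matchings and unbalanced sets.** Let $\mathcal M$ be the set of bijections $X\to Y$, viewed as sets of pairs. Let $\mathcal C$ consist of the sets $C\subseteq X\cup Y$ with $|C\cap X|=k+1$ and $|C\cap Y|=k$.

A pair $(x,y)$ is *crossing* for $(f,C)\in\mathcal M\times\mathcal C$ if $f(x)=y$ and exactly one of $x,y$ lies in $C$. In a *labelled* partition of $\mathcal M\times\mathcal C$, some rectangles carry a label, which must be a pair that is crossing for every element of the rectangle. The next proof uses the planting and renaming idea of Raz and Wigderson [16].

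**Lemma 2.** *Let $n\ge4k$. Suppose there is a probability distribution on labelled $d$-partitions of $\mathcal M\times\mathcal C$ under which each $(f,C)$ receives a label with probability at least $9/10$. Then $d\ge(2^{-42}n/k)^{k/160}$.*

*Proof.* Let $\ell=\lfloor(n-1)/(2k)\rfloor\ge n/(4k)$. Rename $2k\ell+1$ of the indices in $[n]$ as $*$ and $(i,j,b)$, where $i\in[k]$, $j\in[\ell]$ and $b\in\{0,1\}$.

For $U\in\mathcal U$, let $f_U$ map $x_{(i,j,b)}$ to $y_{(i,j,b\oplus U_i(j))}$, where $\oplus$ is addition modulo 2. On all other indices $p$, it maps $x_p$ to $y_p$. For $J\in\mathcal J$, put

$$C_J=\{x_*\}\cup\{x_{(i,J_i,0)},\,y_{(i,J_i,0)}:i\in[k]\}.$$

The pair $(x_*,y_*)$ is always crossing for $(f_U,C_J)$. If $(U,J)$ has no hit, it is the only crossing pair.

Draw a labelled partition and, independently, a uniform renaming $\rho\in\mathrm{Sym}(X)\times\mathrm{Sym}(Y)$. Pull the partition back along $(U,J)\mapsto(\rho f_U,\rho C_J)$. This gives a $d$-partition of $\mathcal U\times\mathcal J$. Call a rectangle *revealing* if it has a label different from $\rho(x_*,y_*)$. A revealing rectangle contains no pair without hits.

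Suppose $(U,J)$ has a hit at $i$. Let $\omega$ exchange $x_*$ with $x_{(i,J_i,0)}$, and $y_*$ with $y_{(i,J_i,1)}$. Then $\omega$ fixes both $f_U$ and $C_J$. So $\rho$ and $\rho\omega$ produce the same element of $\mathcal M\times\mathcal C$, but send $(x_*,y_*)$ to different pairs. The label therefore equals $\rho(x_*,y_*)$ with probability at most $1/2$. It follows that the rectangle of $(U,J)$ is revealing with probability at least $2/5$.

Take the common refinement of five independent partitions obtained in this way. It is a $d^5$-partition. A given pair with one hit shares its rectangle with a pair without hits with probability at most $(3/5)^5<1/8$. Some outcome therefore satisfies the hypothesis of Lemma 1, and $d^5\ge(2^{-40}\ell)^{k/32}$. ∎

*Proof (Theorem 2).* The bound is trivial for $n<4k$. Let $n\ge4k$, and take a correct system of cost $c$.

For $f\in\mathcal M$, the equivalence with classes $\{x,f(x)\}$ satisfies $E_n(m)$. Choose a proof $P_f$ for it with at most $c$ nodes. For $C\in\mathcal C$, the equivalence whose classes are $C$ and its complement violates $E_n(m)$, since $(k+1)m\ne km$. Choose a refutation $Q_C$ for it with at most $c$ nodes.

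We intersect these trees, as in the game of Karchmer and Wigderson [14]. Both contain the root. At a common node that is not an atom, one tree contains all the children and the other contains exactly one. Hence $P_f\cap Q_C$ is a path ending in an atom. This atom is true in the first equivalence and false in the second, so it names a crossing pair.

For each occurrence $\lambda$ of an atom in the unfolding, put

$$R_\lambda=\{f:\lambda\in P_f\}\times\{C:\lambda\in Q_C\}.$$

The non-empty sets $R_\lambda$ partition $\mathcal M\times\mathcal C$, and each is labelled by its atom. The row of $f$ meets $R_\lambda$ only if $\lambda\in P_f$, and the column of $C$ meets it only if $\lambda\in Q_C$. This is therefore a $c$-partition, and Lemma 2 applies. ∎

**Corollary 1.**

*a) If $km\ne(k+1)m$ for all $k$, the least cost of a correct system for $E_n(m)$ is $2^{\Theta(n)}$, uniformly in $M$ and $m$. This includes the equation $E_n(1/n)$ between uniform distributions.*

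*b) For $M=\mathbb N_K$ with $K\ge2$ fixed, the least cost for $E_n(1)$ is between $\Omega(n^{\varepsilon(K-1)})$ and $O(n^{2K})$.*

*Proof.* Use Theorem 1 for the upper bounds. For the lower bounds, use Theorem 2 with $k=\lfloor\delta n/2\rfloor$ in a) and $k=K-1$ in b). ∎

By b), the degree of the polynomial in Theorem 1 must grow linearly with $|M|$ in the worst case. We can now classify the weighted functors.

**Theorem 3 (Dichotomy).** *Let $\mathcal G$ be a weighted functor whose active monoids are finitely generated. If they are all aperiodic, then $c_{\mathcal G}(n)=n^{O(1)}$. Otherwise $c_{\mathcal G}(n)=2^{\Theta(n)}$.*

*Proof.* For the upper bounds, we construct a positive formula by induction on $\mathcal G$.

- For $\mathsf{Id}$, it is an atom.
- For a functor in which $\mathsf{Id}$ does not occur, $\equiv_\theta$ does not depend on $\theta$, and the formula is a constant.
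- For products and exponents, it is the conjunction of the formulas for the components.
- For $\boxplus$, it is the formula for the arguments if both sides use the same injection, and a constant otherwise.
- For $M[\mathcal F]$, introduce one variable for each summand and apply Theorem 1. Then replace each atom by the formula for the two summands it names. This is correct because $\equiv_\theta$ is an equivalence on the summands.

The last case multiplies the size by a polynomial if $M$ is finite and aperiodic, and by $2^{O(n)}$ in general. Since $\mathcal G$ is fixed, the upper bounds follow.

For the lower bound, consider the following maps on structured expressions: an injection into a sum, pairing with a fixed expression, forming a constant function on $A$, and multiplying by a fixed non-zero weight to form a one-term sum. Each preserves and reflects $\equiv_\theta$, and increases size by at most a constant factor. Composing them gives such a map from $\mathcal F(V)$ to $\mathcal F'(V)$ whenever $\mathcal F$ is an ingredient of $\mathcal F'$.

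Let $M[\mathcal F]$ witness that a non-aperiodic monoid $M$ is active. Choose $m\in M$ with $km\ne(k+1)m$ for all $k$. Embed the variables of $E_n(m)$ into $\mathcal F(V)$, and the two resulting sums into $\mathcal G(V)$. We obtain an equation of size $O(n)$ that is satisfied by exactly the same equivalences as $E_n(m)$. Corollary 1 a) applies. ∎

## 5. Auxiliary Hypotheses and Auxiliary States

We examine two natural ways around Theorem 2.

**Auxiliary hypotheses.** The prover could record auxiliary goals as coinductive hypotheses, so that a goal need not be proved twice and may even justify itself.

A *circular proof* for $\theta$ is a finite set $P$ of goals that contains the root and satisfies three conditions. Its atoms are true in $\theta$. Each of its conjunctive goals has all its subgoals in $P$. Each of its disjunctive goals has some subgoal in $P$. Refutations remain trees, since hypotheses do not record failures.

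**Theorem 4.** *Let $km\ne(k+1)m$ for all $k$. Suppose an interpolant system has a circular proof with at most $c$ goals for every $\theta$ satisfying $E_n(m)$, and a refutation with at most $c$ nodes for every other $\theta$. Then $c\ge2^{\Omega(\sqrt n)}$.*

*Proof.* Let $k=\lfloor\delta n/2\rfloor$. Choose circular proofs $P_f$ and refutations $Q_C$ for the equivalences used in Theorem 2. We give a protocol by which Alice, who knows $f$, and Bob, who knows $C$, find a crossing pair.

They share a uniformly random hash function from the finitely many relevant goals to strings of $\lceil2\log c\rceil+5$ bits. With probability at least $15/16$, it is injective on the at most $2c$ goals of $P_f$ and $Q_C$. Assume for now that it is.

Call a node of $Q_C$ *marked* if its goal lies in $P_f$. Bob keeps a subtree $Q$, initially $Q_C$, with the following invariant: the root of $Q$ is marked, and every marked child in $Q_C$ of a node of $Q$ belongs to $Q$.

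In each round, Bob picks a node $v$ whose subtree in $Q$ has more than $|Q|/2$ nodes, while the subtree of each child has at most $|Q|/2$. He sends the hash of its goal, and Alice says whether $v$ is marked.

- If $v$ is unmarked, Bob deletes its subtree.
- If $v$ is marked and conjunctive, its only child in $Q_C$ is marked. Bob keeps only the subtree of that child.
- If $v$ is marked and disjunctive, Alice sends the hash of a subgoal in $P_f$. Bob keeps only the subtree of a child with that goal.
- If $v$ is a marked atom, it names a crossing pair, which Bob announces.

The first three cases preserve the invariant and at least halve $|Q|$. So a pair is announced within $1+\log c$ rounds. Each player then confirms, with one bit, their half of the condition that the pair is crossing. For an arbitrary hash function, they stop without a label if a step is impossible, the round limit is exceeded, or confirmation fails.

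For each hash function, the transcripts form a labelled partition into $2^{O(\log^2c+\log n)}$ rectangles. Lemma 2 gives $\log^2c+\log n=\Omega(n)$. ∎

Using the embedding from the proof of Theorem 3, we see that auxiliary hypotheses do not enlarge the class of functors in that theorem that have polynomial cost.

**Auxiliary states.** Alternatively, weighted systems could be translated into LTS's before the prover is called. A *process* is a state of a finite LTS, and $\sim$ denotes strong bisimilarity.

**Definition 3 (Gadget).** A *gadget* of arity $n$ is a finite LTS $\Gamma$, over any labels, with distinct *ports* $z_1,\dots,z_n$ that have no outgoing transitions. The other states are *inner*, and one inner state $o$ is the root. For a tuple $p=(p_1,\dots,p_n)$ of processes, $u[p]$ denotes the state $u$ after each $z_i$ is replaced by $p_i$.

The gadget *encodes* the weight $m\in M$ if there is an infinite set $\mathcal P$ of pairwise non-bisimilar processes such that, for all $p,q\in\mathcal P^n$,

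$$o[p]\sim o[q]\iff\sum_imp_i=\sum_imq_i\ \text{ in }M[\mathcal P].$$

Suppose a translation replaces each state by a gadget that depends only on its list of outgoing weights, and that it preserves and reflects bisimilarity. Then its gadget for $n$ equal non-zero weights $m$ encodes $m$. For $\mathcal P$ one can take the translations of terminating chains of different lengths.

**Theorem 5.**

*a) Let $n\ge9$ be odd, let $1\le K\le(n-1)/2$, and suppose $(K-1)m\ne Km$. Every gadget of arity $n$ that encodes $m$ has at least $\binom nK$ transitions. In particular, a uniform probabilistic choice needs $\binom n{(n-1)/2}=\Theta(2^n/\sqrt n)$ transitions.*

*b) For every $n$, a uniform probabilistic choice is encoded by a gadget with at most $(n+1)2^n$ transitions. For fixed $K$, the weight $1\in\mathbb N_K$ is encoded with $O(n^K)$ transitions.*

We use the following case of [10, Theorem 5.2B]. If $n\ge9$ is odd and $1\le K\le n/2$, then every subgroup of $\mathrm{Sym}([n])$ of index less than $\binom nK$ contains $\mathrm{Alt}([n]\setminus\Delta)$ for some set $\Delta$ with $|\Delta|<K$.

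Definition 3 does not require a gadget to be symmetric. The next lemma shows that it can be made so.

**Lemma 3.** *If a gadget encodes $m$, then so does a gadget with no more transitions on which $\mathrm{Sym}([n])$ acts by automorphisms, with $\pi o=o$ and $\pi z_i=z_{\pi(i)}$.*

*Proof.* Delete the unreachable inner states, and take the quotient by the largest bisimulation that relates each port only to itself. This preserves every $o[p]$ up to bisimilarity. In the resulting gadget $\Gamma$, every bisimulation of that kind is contained in the identity.

Fix an inner state $u$, an index $i$, and all entries of $p$ except $p_i$. We claim that at most one $p_i\in\mathcal P$ satisfies $u[p]\sim p_i$. Let $p$ and $p'$ be two solutions. By induction on $d$, the processes $v[p]$ and $v[p']$ are $d$-step bisimilar for every state $v$. For inner $v$, this follows from the case $d-1$. For $z_i$, it then follows from $p_i\sim u[p]$ and $u[p']\sim p'_i$. The other ports are unchanged. Since the processes are finite, $p_i\sim p'_i$, which proves the claim.

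Choose the entries of $p$ independently and uniformly from a sufficiently large finite subset of $\mathcal P$. By the claim and a union bound, some outcome has distinct entries and satisfies $u[p\circ\pi]\not\sim p_i$ for all inner $u$, all $i$ and all permutations $\pi$.

Fix this $p$, and define a relation on the states of $\Gamma$ by

$$u\mathrel{R_\pi}v\iff u[p\circ\pi]\sim v[p].$$

The only related pairs involving ports are the pairs $(z_i,z_{\pi(i)})$. Hence $R_\pi$ is a bisimulation on $\Gamma$. It relates $o$ to itself, because $\Gamma$ encodes $m$. By reachability, it is total and surjective.

Both composites of $R_\pi$ with its converse are bisimulations that relate each port only to itself, so both are the identity. Thus $R_\pi$ is an automorphism. An automorphism fixing all ports is the identity for the same reason. So $R_\pi$ is the only automorphism acting as $\pi$ on the ports, and these automorphisms form a group action. ∎

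*Proof (Theorem 5).* a) Suppose there are fewer than $\binom nK$ transitions, and apply Lemma 3. Call $\Delta\subseteq[n]$ a *support* of a state or transition if $|\Delta|<K$ and $\mathrm{Alt}([n]\setminus\Delta)$ fixes it. The stabilizer of a transition has index less than $\binom nK$, so every transition has a support.

If $\Delta$ and $\Delta'$ support a state, so does $\Delta\cap\Delta'$. Indeed, their complements share at least three points, so the two alternating groups generate $\mathrm{Alt}([n]\setminus(\Delta\cap\Delta'))$.

Take two processes in $\mathcal P$, called black and white. Let $p$ have $K$ black entries and $q$ have $K-1$, all other entries being white. Since $Km\ne(K-1)m$, we have $o[p]\not\sim o[q]$.

Relate $u[p]$ to $(gu)[q]$ whenever $g$ is an even permutation and $u$ has a support $\Delta$ with $q_{g(i)}=p_i$ for all $i\in\Delta$. The roots are related, using $\Delta=\emptyset$. We show that this relation, together with the identity, is a bisimulation, which is a contradiction.

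If $u=z_i$, then $i\in\Delta$, so the two related processes are equal.

Let $u$ be inner, and let $u\xrightarrow{a}v$ be a transition with support $\Delta'$. Then $\Delta'$ supports both $u$ and $v$, so $\Delta\cap\Delta'$ supports $u$. Choose an even permutation $g'$ that agrees with $g$ on $\Delta\cap\Delta'$ and satisfies $q_{g'(i)}=p_i$ for all $i\in\Delta'$. This is possible because each colour occurs at least $K-1\ge|\Delta'|$ times in $q$, and the parity can be corrected outside $\Delta'$.

The permutation $g^{-1}g'$ is even and fixes $\Delta\cap\Delta'$ pointwise, so $g'u=gu$. Hence $gu\xrightarrow{a}g'v$ is a transition, and $v[p]$ is related to $(g'v)[q]$. The converse direction is symmetric, using $g^{-1}$, the support $g\Delta$ of $gu$, and the fact that each colour also occurs at least $K-1$ times in $p$.

b) We specialize the construction of [11] to equal weights. For each $S\subseteq[n]$ with $1\le|S|\le K$, add a state $S$, a transition $o\xrightarrow{|S|}S$, and transitions $S\xrightarrow{\#}z_i$ for $i\in S$.

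The bisimilarity class of $o[p]$ corresponds to the set of pairs $(|S|,\{p_i:i\in S\})$. A pair $(j,W)$ with $1\le j\le K$ occurs exactly when $W$ is a non-empty set of entries of $p$ and $j$ lies between $|W|$ and the total multiplicity of $W$ in $p$. This depends only on the multiplicities truncated at $K$. Taking singletons $W$ recovers those truncated multiplicities.

The gadget therefore encodes $1\in\mathbb N_K$, and for $K=n$ it encodes the probability $1/n$. It has $\sum_{j=1}^K(j+1)\binom nj$ transitions. ∎

Table 1 collects the bounds.

| Weights | Optimal cost | With auxiliary hypotheses | Gadget transitions ($n$ odd) |
|---|---|---|---|
| $1\in\mathbb N_K$, fixed $K\ge2$ | $n^{\Theta(K)}$ | $O(n^{2K})$ | $\Theta(n^K)$ |
| $1\in\mathbb N$, or probability $1/n$ | $2^{\Theta(n)}$ | $2^{\Omega(\sqrt n)}$ to $2^{O(n)}$ | $\Omega(2^n/\sqrt n)$ to $O(n2^n)$ |

*Table 1: Bounds for states with $n$ equally weighted successors.*

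## 6. Discussion

For finitely generated weights, the interpolant method of [6] extends with polynomial cost per comparison exactly in the aperiodic case. The obstacle for Markov chains appears in a single transition of an acyclic system, so it does not depend on how recursion is written in the language of expressions. Our bounds concern this method, not the decision problem. A procedure that may branch freely on the outcome of a test $x=y$ can compare two uniform distributions by greedy cancellation, with at most $n^2$ tests. An efficient quantitative extension must therefore give up one of the restrictions in Remark 1, and Theorem 4 shows that recording more coinductive hypotheses is not enough.

Our hard instances come from monotone complexity. Raz and Wigderson [16] proved a $2^{\Omega(n)}$ bound on the size of monotone formulas for matching, and Babai, Gál and Wigderson [2] obtained the same bound for odd factors. Cavalar et al. [9] proved a $2^{n^{1/3-o(1)}}$ bound for monotone circuits separating matchings from odd cuts, and noted that it extends to cuts whose two sides differ by one. Such results limit the size of an interpolant written out in full. Theorem 2 strengthens the formula bound to formulas of unlimited size, charged only for the part needed on each input. Example 1 shows that no general bound on this measure follows from formula or circuit size. The link we use is that proofs and refutations give partitions with few rectangles in each row and column, which entropy methods can exclude.

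The support argument in Theorem 5 is of the kind used for choiceless computation [5] and symmetric circuits [1]. Symmetry is part of those models, whereas here it follows from the correctness of the translation. Forejt et al. [11] point out the exponential growth of their translation and avoid constructing it explicitly in their applications. Theorem 5 shows that no other choice of gadgets, in the sense of Definition 3, removes that growth. Formula (2) resembles their subset game, restricted to subsets of bounded size. Other lower bounds for bisimilarity concern partition refinement [12] and the tree size of distinguishing formulas [21]. They measure work across a whole system rather than within one transition.

Three questions remain open. The first is whether the bound of Theorem 4 can be raised to $2^{\Omega(n)}$. The second is whether a superpolynomial bound holds when both successes and failures of auxiliary goals are remembered; our proof needs refutations to be trees. The third is the classification for aperiodic monoids that are not finitely generated, where Theorem 2 still applies but Theorem 1 b) does not.

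## References

[1] M. Anderson and A. Dawar. On symmetric circuits and fixed-point logics. *Theory Comput. Syst.*, 60(3):521–551, 2017.

[2] L. Babai, A. Gál, and A. Wigderson. Superpolynomial lower bounds for monotone span programs. *Combinatorica*, 19(3):301–319, 1999.

[3] C. Baier. Polynomial time algorithms for testing probabilistic bisimulation and simulation. In *CAV*, LNCS 1102, pages 50–61. Springer, 1996.

[4] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.*, 68(4):702–732, 2004.

[5] A. Blass, Y. Gurevich, and S. Shelah. Choiceless polynomial time. *Ann. Pure Appl. Logic*, 100:141–187, 1999.

[6] M. Bonsangue, G. Caltais, E.-I. Goriac, D. Lucanu, J. Rutten, and A. Silva. Automatic equivalence proofs for non-deterministic coalgebras. *Sci. Comput. Program.*, 78(9):1324–1345, 2013. arXiv:1303.1994.

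[7] M. Braverman. Interactive information complexity. *SIAM J. Comput.*, 44(6):1698–1739, 2015.

[8] M. Braverman and A. Rao. Information equals amortized communication. *IEEE Trans. Inf. Theory*, 60(10):6058–6069, 2014.

[9] B. Cavalar, M. Göös, A. Riazanov, A. Sofronova, and D. Sokolov. Monotone circuit complexity of matching. arXiv:2507.16105, 2025.

[10] J. D. Dixon and B. Mortimer. *Permutation Groups*. Springer, 1996.

[11] V. Forejt, P. Jančar, S. Kiefer, and J. Worrell. Game characterization of probabilistic bisimilarity, and applications to pushdown automata. *Log. Methods Comput. Sci.*, 14(4), 2018.

[12] J. F. Groote, J. Martens, and E. P. de Vink. Lowerbounds for bisimulation by partition refinement. arXiv:2203.07158, 2022.

[13] H. P. Gumm and T. Schröder. Monoid-labeled transition systems. *Electron. Notes Theor. Comput. Sci.*, 44(1):185–204, 2001.

[14] M. Karchmer and A. Wigderson. Monotone circuits for connectivity require super-logarithmic depth. *SIAM J. Discrete Math.*, 3(2):255–265, 1990.

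[15] M. Pătraşcu. Unifying the landscape of cell-probe lower bounds. *SIAM J. Comput.*, 40(3):827–847, 2011.

[16] R. Raz and A. Wigderson. Monotone circuits for matching require linear depth. *J. ACM*, 39(3):736–744, 1992.

[17] A. Rosenbloom. Monotone real circuits are more powerful than monotone Boolean circuits. *Inf. Process. Lett.*, 61(3):161–164, 1997.

[18] J. Rutten. Universal coalgebra: a theory of systems. *Theor. Comput. Sci.*, 249(1):3–80, 2000.

[19] A. Silva, M. Bonsangue, and J. Rutten. Non-deterministic Kleene coalgebras. *Log. Methods Comput. Sci.*, 6(3), 2010.

[20] L. G. Valiant. Short monotone formulae for the majority function. *J. Algorithms*, 5(3):363–366, 1984.

[21] T. Wißmann, S. Milius, and L. Schröder. Quasilinear-time computation of generic modal witnesses for behavioural inequivalence. arXiv:2203.11175, 2022.
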